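# A generating set search augmented Lagrangian algorithm for optimization with pointwise differentiability and evaluation errors of unknown size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kolda, Lewis, and Torczon proved that a limit point of their derivative-free augmented Lagrangian algorithm is a Karush–Kuhn–Tucker (KKT) point if it satisfies a rank condition and the problem functions are twice continuously differentiable and evaluated exactly. We show that far less is needed when the optional search directions of that algorithm are suitably chosen. The computed functions may be any continuous approximations of the true ones. Suppose that the true functions are differentiable at a limit point, and possibly nowhere else, and that Robinson's constraint qualification holds there. If the errors tend to zero uniformly near that point, at any rate, then it is a KKT point. If errors of a small size $\epsilon$ persist and the true derivatives are Lipschitz, the point is feasible to within $\epsilon$ and stationary to within $O(\sqrt{\epsilon})$. Both orders are best possible. The algorithm is given no information about the errors. The price is a fixed point problem whose dimension is the number of general constraints, which may be expensive for rough data.

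# 1 Introduction

We study the nonlinear program

$$\begin{array}{ll} \text{minimize} & f(x) \\ \text{subject to} & c(x) = 0 \\ & Ax \geq b, \end{array} \tag{1}$$

where $f:\mathbb{R}^n\to\mathbb{R}$, $c:\mathbb{R}^n\to\mathbb{R}^m$ with $m\ge1$, and $A\in\mathbb{R}^{p\times n}$. The linear constraints are known explicitly, while $f$ and $c$ are known only through computed values.

Such values often come from a mesh or a sample that is refined as the optimization proceeds, so that stage $k$ works with approximations $f^k$ and $c^k$. One may know that these converge without knowing how fast. Their derivatives, if they have any, need not converge at all.

Our starting point is the algorithm of Kolda, Lewis, and Torczon [15]. It uses generating set search (GSS) [16] to solve the subproblems of the augmented Lagrangian method of Conn, Gould, Sartenaer, and Toint [6]. Its convergence theorem [15, Theorem 5.1] requires exact values, two continuous derivatives, and a rank condition at the limit point $x_*$.

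The obstacle to weakening these hypotheses is a conflict between step lengths. A failed GSS step is informative only if it is short enough for the penalty term to be nearly linear. It must also be long enough to rise above the errors. If the derivatives exist only at $x_*$, its length must moreover be at least comparable to the distance to $x_*$. When a penalty parameter tends to zero, there may be no such step.

We resolve the conflict with the additional search directions that [15] permits but leaves unspecified. Before a subproblem is declared solved, we try a step at each of a range of scales. Each step is corrected until the computed constraints take nearly the value that a linear model predicted. The penalty term then behaves as predicted, however small the penalty parameters are. Assuming that the computed functions are continuous and that the subproblem solves terminate, we prove the following.

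- Let $f$ and $c$ be differentiable at a limit point where Robinson's constraint qualification holds. If the errors tend to zero uniformly nearby, then the limit point is a KKT point (Theorem 5.1). No relation is required among the errors, the subproblem tolerances, and the penalty parameters.
- If the derivatives are Lipschitz and sufficiently small errors of unknown size $\epsilon$ persist, such a limit point is feasible to within $\epsilon$ and stationary to within $O(\sqrt\epsilon)$ (Corollary 5.2).
- With Lipschitz derivatives and the rank condition of [15], the multiplier estimates of [15] extend to inexact data and are sharpened for exact data (Theorem 5.3).

Earlier work falls into three groups. The first assumes exact, continuously differentiable data. It includes the derivative-free methods of [9, 17] and recent augmented Lagrangian theory under weak constraint qualifications [14]. The qualifications in [9, 14] are weaker than ours, but we show that they do not suffice in the presence of errors.

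The second group relaxes smoothness. Mesh adaptive direct search uses dense sets of directions and Clarke's calculus [4], and has recently been combined with a penalty for equality constraints [3]. At a point of mere differentiability, Clarke stationarity is weaker than the KKT conditions. Even without constraints, pattern search can converge to such a point when its gradient is nonzero [2].

The third group admits errors. The direct search methods in [1, 19] control the errors relative to the step length. The methods for nonlinear constraints in [5, 7, 18] use approximate derivatives and known bounds on the noise. We know of no earlier local method for nonlinear equality constraints with the guarantees of Theorem 5.1 or Corollary 5.2.

Several of our ingredients are classical. The idea of seeking a minimum at all scales is due to Gilmore and Kelley [11]. Linear interpolation on a simplex is used by Powell [20] and, within pattern search, by Custódio and Vicente [8]. Our correction descends from Rosen's restoration step [22] and Fletcher's second-order correction [10]. The use of Brouwer's theorem in place of continuous differentiability comes from Halkin's proof of the multiplier rule [12]. Theorem 5.1 obtains for limit points of an algorithm what that rule gives for local minimizers.

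Section 2 reviews the algorithm of [15]. Section 3 describes the search at a single scale, and Section 4 places it in the algorithm. Section 5 contains the convergence results, and Section 6 discusses cost. Section 7 shows where the results cannot be improved. Section 8 treats discontinuous data and inequality constraints, and Section 9 concludes. Two technical lemmas are proved in Appendix A.

# 2 The augmented Lagrangian algorithm of Kolda, Lewis, and Torczon

We restate Algorithm 4.1 of [15], allowing the computed functions to change from one outer iteration to the next.

## 2.1 A comment on notation

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, and $w_{[\mathcal Q]}$ for the subvector of $w$ indexed by $\mathcal Q$. The unit ball of $\|\cdot\|_1$ in $\mathbb R^m$ is $W$. For $J\in\mathbb R^{m\times n}$, let $\|J\|=\max_{\|s\|\le1}\|Js\|_1$. Where $c$ is differentiable, $J(x)$ is its Jacobian. Outer iteration $k$ evaluates only $f^k$ and $c^k$. The data are *exact* if $f^k=f$ and $c^k=c$ for all $k$.

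## 2.2 The augmented Lagrangian

The indices $1,\dots,m$ are divided into blocks $\mathcal Q_1,\dots,\mathcal Q_q$, with penalty parameters $\mu_{k,j}$. Given the multiplier estimate $\lambda_k$, define

$$\Psi_k(z)=\sum_{j=1}^q\frac{\|z_{[\mathcal Q_j]}+\mu_{k,j}\lambda_{k,[\mathcal Q_j]}\|^2}{2\mu_{k,j}},\qquad \Phi_k(x)=f^k(x)+\Psi_k(c^k(x))-\Psi_k(0).$$

Expanding the squares shows that $\Phi_k$ is the augmented Lagrangian of [15] for the computed functions.

## 2.3 The linear constraints and two measures

Let $\mathcal B=\{x\mid Ax\ge b\}$. For $x\in\mathcal B$, let $S(x)=\{s\mid x+s\in\mathcal B,\ \|s\|\le1\}$. For $g\in\mathbb R^n$ and $J\in\mathbb R^{m\times n}$, define

$$\sigma(x,J)=\max\{\sigma\ge0\mid \sigma W\subseteq J\,S(x)\},$$

$$\chi(x,g,J)=\max\{-g^Ts\mid s\in S(x),\ Js=0\}.$$

We abbreviate $\chi(x)=\chi(x,\nabla f(x),J(x))$.

Call $x$ *regular* if $\sigma(x,J(x))>0$. Equivalently, $J(x)$ maps the cone of feasible directions for $\mathcal B$ at $x$ onto $\mathbb R^m$. At a feasible point this is Robinson's constraint qualification [21].

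Let the columns of $Z_*$ be an orthonormal basis for the null space of the linear constraints binding at $x_*$. The *rank condition* of [15] is that $J(x_*)Z_*$ has rank $m$. It implies regularity, since the range of $Z_*$ consists of feasible directions.

If $\sigma=\sigma(x,J)>0$, choose $h_i^\pm\in S(x)$ with $Jh_i^\pm=\pm\sigma e_i$, and set

$$h(w)=\sum_{i=1}^m\big(\max\{w_i,0\}\,h_i^++\max\{-w_i,0\}\,h_i^-\big).$$

We call $h$ a *right inverse for* $(x,J)$. For $w,w'\in W$, it satisfies

$$Jh(w)=\sigma w,\qquad h(w)\in\|w\|_1S(x)\subseteq S(x),\qquad \|h(w)-h(w')\|\le\|w-w'\|_1. \tag{2}$$

**Lemma 2.1** *Let $x,x'\in\mathcal B$, and let $A_x$ consist of the rows of $A$ that are binding at $x$.*

*(a) We have $\chi(x,g,J)=0$ if and only if $g+J^T\lambda=A_x^T\pi$ for some $\lambda$ and some $\pi\ge0$.*

*(b) We have*
$$\sigma(x,J)=\min_{\|\nu\|_\infty=1}\ \max_{s\in S(x)}\nu^TJs, \tag{3}$$
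*and $\sigma(x',J')\ge\sigma(x,J)-\|J'-J\|-2\|J\|\,\|x'-x\|$ for every $J'$.*

*(c) If $\sigma(x,J)>0$ and $x_k\to x$ in $\mathcal B$, then $\chi(x,g,J)\le\liminf_k\chi(x_k,g,J)$.*

By (a), a point $x\in\mathcal B$ is a KKT point of (1) exactly when $c(x)=0$ and $\chi(x)=0$.

## 2.4 The subproblem

The inner iteration applies GSS to $\Phi_k$, starting from a point of $\mathcal B$ with a step-length parameter $\Delta>\delta_k$. At the current point $x$ it selects a finite set of directions $\mathcal G\cup\mathcal H$. The core set $\mathcal G$ conforms to the nearby linear constraints, as required by Conditions 3.1 and 3.2 of [15]. The set $\mathcal H$ is unrestricted.

Each direction $d$ gives a trial point $y=x+\tilde\Delta d$, where $\tilde\Delta$ is the largest number in $[0,\Delta]$ that keeps $y$ in $\mathcal B$. A constant $\hat\alpha>0$ is fixed. If some trial point satisfies

$$\Phi_k(y)<\Phi_k(x)-\hat\alpha\Delta^2, \tag{4}$$

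then one such point replaces $x$ and $\Delta$ is kept. Otherwise the iteration is *unsuccessful* and $\Delta$ is halved. The first unsuccessful iteration with $\Delta\le\delta_k$ ends the process, and the current point becomes $x_k$.

The tolerance used in [15] is

$$\delta_k=\frac{\omega_k}{\beta_{\max}\max\big\{1,\ (1+\|\lambda_k\|+\sum_j1/\mu_{k,j})/\theta_{\rm tol}\big\}}, \tag{5}$$

where $\beta_{\max}$ and $\theta_{\rm tol}$ are positive constants and $\omega_k$ is defined below.

## 2.5 The full algorithm

Define the first-order multiplier estimate $\bar\lambda_k$ by

$$\bar\lambda_{k,[\mathcal Q_j]}=\lambda_{k,[\mathcal Q_j]}+c^k(x_k)_{[\mathcal Q_j]}/\mu_{k,j}. \tag{6}$$

We omit the final stopping test, since we study the infinite sequence.

> **Step 0. [Initialization].** Choose $\lambda_0$, and choose $\mu_{0,j}$, $\tau$, $\alpha_\eta$, $\beta_\eta$ in $(0,1)$. Let $\alpha_0=\max_j\mu_{0,j}$, $\omega_0=\alpha_0$, $\eta_0=\alpha_0^{\alpha_\eta}$, and $k=0$.
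>
> **Step 1. [Inner iteration].** Compute $x_k$ as in Section 2.4.
>
> **Step 2. [Disaggregated updates].** Block $j$ *passes* if $\|c^k(x_k)_{[\mathcal Q_j]}\|\le\eta_k$. If it passes, replace its multipliers by $\bar\lambda_{k,[\mathcal Q_j]}$ and keep its penalty parameter. If it fails, keep its multipliers and multiply its penalty parameter by $\tau$ when $\mu_{k,j}=\alpha_k$, and by $\min\{\tau,\alpha_k\}$ otherwise.
>
> **Step 3. [Aggregated updates].** Let $\alpha_{k+1}=\max_j\mu_{k+1,j}$. If $\alpha_{k+1}<\alpha_k$, let $\omega_{k+1}=\alpha_{k+1}$ and $\eta_{k+1}=\alpha_{k+1}^{\alpha_\eta}$. Otherwise let $\omega_{k+1}=\omega_k\alpha_{k+1}$ and $\eta_{k+1}=\eta_k\alpha_{k+1}^{\beta_\eta}$. Increase $k$ and return to Step 1.

**Algorithm 2.1:** The augmented Lagrangian algorithm of [15].

The following property of the updates does not depend on the data. Its substance goes back to [6].

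**Lemma 2.2** *We have $\eta_k\to0$ and $\omega_k\to0$. For each $j$, the sequence $\mu_{k,j}\lambda_{k,[\mathcal Q_j]}$ is bounded. Either block $j$ passes for all large $k$, or else $\mu_{k,j}\to0$ and $\mu_{k,j}\lambda_{k,[\mathcal Q_j]}\to0$.*

For smooth functions, near a point $x_*$ that satisfies the rank condition, define

$$\lambda(x)=-\big((J(x)Z_*)^+\big)^TZ_*^T\nabla f(x),\qquad\lambda_*=\lambda(x_*).$$

The result we wish to improve is the following.

**Theorem 2.3** *[15, Theorem 5.1] Let the data be exact and twice continuously differentiable on $\mathcal B$, let the iterates be bounded, and let $\delta_k$ be given by (5). Suppose that $x_k\to x_*$ for $k\in\mathcal K$ and that the rank condition holds at $x_*$. Then $x_*$ is a KKT point with multiplier $\lambda_*$. There are constants $\kappa_2,\kappa_3$ such that, for large $k\in\mathcal K$,*

$$\|\bar\lambda_k-\lambda_*\|\le\kappa_2\omega_k+\kappa_3\|x_k-x_*\|,\qquad\|\lambda(x_k)-\lambda_*\|\le\kappa_3\|x_k-x_*\|.$$

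*A corresponding bound on $c(x_k)$ follows through (6).*

In place of these hypotheses, our standing assumptions are as follows.

**A1** *The polyhedron $\mathcal B$ is not empty.*

**A2** *For each $k$, the functions $f^k$ and $c^k$ are continuous on $\mathcal B$.*

**A3** *For each $k$, the function $f^k$ is bounded below on the points accepted during the $k$th inner iteration.*

Given A2, assumption A3 holds whenever those points are bounded. Since $\Psi_k\ge0$, A3 and (4) allow only finitely many successes for each value of $\Delta$. Thus every inner iteration ends.

# 3 A corrected search at one scale

In this section we fix $k$, a point $x\in\mathcal B$, and a scale $t\in(0,1/2]$.

## 3.1 The secant model

Let $r$ be the dimension of $\mathcal B$. Choose, once for the whole algorithm, affinely independent points $v_0,\dots,v_r\in\mathcal B$. The vectors $v_i-v_0$ form a basis of a subspace $V$ that contains every $S(x)$. Fix $\Lambda\ge1$ such that the coefficients of any unit vector of $V$ in this basis have absolute sum at most $\Lambda$. Put

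$$R(x)=\max\{2,\|v_0-x\|,\dots,\|v_r-x\|\}.$$

The points $y_i=x+t(v_i-x)$ lie in $\mathcal B$. They form a scaled copy of the fixed simplex, however degenerate the constraints are near $x$. Define $\hat g$ and $\hat J$, acting as zero on $V^\perp$, by

$$t\,\hat g^T(v_i-v_0)=f^k(y_i)-f^k(y_0),\qquad t\,\hat J(v_i-v_0)=c^k(y_i)-c^k(y_0),\qquad i=1,\dots,r. \tag{7}$$

Up to a constant, our model of $\Phi_k(x+ts)$ is the convex quadratic

$$M(s)=t\,\hat g^Ts+\Psi_k\big(c^k(x)+t\hat Js\big).$$

## 3.2 The search procedure

> **Step 1. [Model].** Compute $\hat g$, $\hat J$, and $\hat\sigma=\sigma(x,\hat J)$. If $\hat\sigma=0$, return nothing. Otherwise let $h$ be a right inverse for $(x,\hat J)$.
>
> **Step 2. [Prediction].** Let $\hat s$ minimize $M$ over $S(x)$, and put $z=c^k(x)+t\hat J\hat s$.
>
> **Step 3. [Correction].** For $w\in W$ define
> $$y(w)=x+t\big(\hat s+h(w)\big),\qquad F(w)=w-\frac{c^k(y(w))-z}{t\hat\sigma}.$$
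> Find $w\in W$ that satisfies one of the following.
>
> (a) $\|F(w)\|_1>1$. In this case return nothing.
>
> (b) $\|F(w)-w\|_1\le\delta_k$ and $\Psi_k(c^k(y(w)))\le\Psi_k(z)+\delta_k^2$. In this case return $y(w)$.

**Algorithm 3.1:** The corrected search at scale $t$.

Since $(\hat s+h(w))/2\in S(x)$ and $2t\le1$, every $y(w)$ lies in $\mathcal B$, within distance $2t$ of $x$. The quantities $\hat\sigma$, $h$, and $\hat s$ come from convex programs that need no further evaluations.

**Lemma 3.1** *Under A2, Step 3 can be completed with finitely many evaluations, for instance by testing in turn the terms of a sequence that is dense in $W$.*

**Proof.** The map $F$ is continuous. If (a) holds somewhere, then it holds on a nonempty relatively open subset of $W$. Otherwise $F$ maps $W$ into itself and has a fixed point by Brouwer's theorem. There $c^k(y(w))=z$, so both inequalities in (b) are strict and persist nearby. In either case a dense sequence meets the open set. $\square$

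## 3.3 The critical decrease result

We say that $(g,J)$ is a *$\zeta$-fit at $(x,t)$* if

$$|f^k(y)-f^k(x)-g^T(y-x)|\le\zeta t,\qquad\|c^k(y)-c^k(x)-J(y-x)\|_1\le\zeta t \tag{8}$$

for all $y\in\mathcal B$ with $\|y-x\|\le R(x)t$. The pair $(g,J)$ need not consist of derivatives, and the algorithm does not know it. We write $\bar\zeta=5\Lambda\zeta$.

**Proposition 3.2** *Assume A2. Let $(g,J)$ be a $\zeta$-fit at $(x,t)$, with $\sigma=\sigma(x,J)>0$ and $\bar\zeta\le\sigma/2$. Then*

$$|(\hat g-g)^Ts|\le2\Lambda\zeta\|s\|,\qquad\|(\hat J-J)s\|_1\le2\Lambda\zeta\|s\|\qquad(s\in V). \tag{9}$$

*Moreover $\hat\sigma\ge\sigma/2$, and Algorithm 3.1 returns a point $y$ with*

$$\Phi_k(y)-\Phi_k(x)\le M(\hat s)-M(0)+t\bar\zeta\left(1+\frac{2\|g\|}{\sigma}\right)+t\|g\|\delta_k+\delta_k^2. \tag{10}$$

**Proof.** Apply (8) at $y_i$ and at $y_0$, and use (7). This gives $|(\hat g-g)^T(v_i-v_0)|\le2\zeta$ and $\|(\hat J-J)(v_i-v_0)\|_1\le2\zeta$. The definition of $\Lambda$ yields (9). By (3), $\hat\sigma\ge\sigma-2\Lambda\zeta\ge\sigma/2$.

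By (2), $\hat J(y(w)-x)=t\hat J\hat s+t\hat\sigma w$. Hence

$$F(w)=-\frac{c^k(y(w))-c^k(x)-\hat J(y(w)-x)}{t\hat\sigma}. \tag{11}$$

Since $\|y(w)-x\|\le2t$, inequalities (8) and (9) bound the 1-norm of the numerator by $\zeta t+4\Lambda\zeta t\le\bar\zeta t$. Thus $\|F(w)\|_1\le2\bar\zeta/\sigma\le1$ throughout $W$, and (a) cannot occur.

The procedure therefore returns $y=y(w)$ for some $w$ satisfying (b). For this $w$ we have $\|h(w)\|\le\|w\|_1\le2\bar\zeta/\sigma+\delta_k$. Using (8) and (9) again,

$$f^k(y)-f^k(x)\le t\,g^T\hat s+t\|g\|\,\|h(w)\|+\zeta t\le t\,\hat g^T\hat s+\bar\zeta t+t\|g\|\left(\frac{2\bar\zeta}{\sigma}+\delta_k\right).$$

Adding the second inequality in (b) gives (10). $\square$

The error terms in (10) involve neither the multipliers nor the penalty parameters. This is the purpose of the correction.

# 4 An adaptation that searches at all scales

## 4.1 The additional directions

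Fix $t_0\in(0,1/2]$, and let $\mathcal T=\{t_0,t_0/2,t_0/4,\dots\}$.

> Run Algorithm 2.1 with any positive tolerances $\delta_k\to0$, choosing $\mathcal H$ as follows.
>
> Whenever $\Delta\le\delta_k$, run Algorithm 3.1 at the current point $x$ for each $t\in\mathcal T$ with $t\ge\delta_k$. For each point $y$ returned, include $(y-x)/\Delta$ in $\mathcal H$.

**Algorithm 4.1:** The augmented Lagrangian algorithm with a corrected search at all scales.

The trial point for the direction $(y-x)/\Delta$ is $y$ itself. The tolerances (5) are admissible by Lemma 2.2. With that choice and exact data, Algorithm 4.1 is an instance of the algorithm of [15], so Theorem 2.3 still applies to it. The proofs below use no property of $\mathcal G$.

## 4.2 The relationship between an unsuccessful search and stationarity

Define the shifted residual $\bar c_k$ by

$$\bar c_{k,[\mathcal Q_j]}=c^k(x_k)_{[\mathcal Q_j]}+\mu_{k,j}\lambda_{k,[\mathcal Q_j]}.$$

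**Proposition 4.1** *Assume A1–A3. Let $t\in\mathcal T$ with $t\ge\delta_k$. Let $(g,J)$ be a $\zeta$-fit at $(x_k,t)$, with $\sigma=\sigma(x_k,J)>0$ and $\bar\zeta\le\sigma/2$. Put*

$$\rho=\bar\zeta\left(1+\frac{2\|g\|}{\sigma}\right)+(1+\hat\alpha+\|g\|)\,\delta_k.$$

*Then, with $M$ the model built at $(x_k,t)$,*

$$M(0)-M(s)\le t\rho\quad\text{for all }s\in S(x_k), \tag{12}$$

$$\chi(x_k,g,J)\le4\rho, \tag{13}$$

$$\Psi_k(c^k(x_k))\le\left(1+\frac{2\|\bar c_k\|_1}{\sigma}\right)(2\rho+\|g\|). \tag{14}$$

**Proof.** The last GSS iteration was unsuccessful and had $\Delta\le\delta_k$. The point $y$ of Proposition 3.2 therefore satisfies $\Phi_k(y)-\Phi_k(x_k)\ge-\hat\alpha\delta_k^2$. Combining this with (10) and $\delta_k^2\le t\delta_k$ gives $M(0)-M(\hat s)\le t\rho$. Since $\hat s$ minimizes $M$, we obtain (12).

For (13), let $s$ attain $\chi=\chi(x_k,g,J)$. Since $Js=0$, (9) gives $\|\hat Js\|_1\le\bar\zeta$. Thus $w=-\hat Js/\hat\sigma$ satisfies $\|w\|_1\le2\bar\zeta/\sigma\le1$. The vector $s'=(s+h(w))/2$ lies in $S(x_k)$, and $\hat Js'=0$. By (12) and (9),

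$$\rho\ge-\hat g^Ts'\ge-g^Ts'-\bar\zeta\ge\frac\chi2-\frac{\|g\|\bar\zeta}{\sigma}-\bar\zeta\ge\frac\chi2-\rho.$$

For (14), let $\gamma=t\hat\sigma/(t\hat\sigma+\|\bar c_k\|_1)\in(0,1]$. Then $w=-\gamma\bar c_k/(t\hat\sigma)$ lies in $W$, and $s=h(w)$ satisfies $t\hat Js=-\gamma\bar c_k$. By the definition of $\Psi_k$,

$$\Psi_k(c^k(x_k)-\gamma\bar c_k)=(1-\gamma)^2\Psi_k(c^k(x_k))\le(1-\gamma)\Psi_k(c^k(x_k)).$$

Hence (12) gives

$$\gamma\Psi_k(c^k(x_k))\le t\rho+t\,\hat g^Ts\le t(\rho+\|g\|+\bar\zeta).$$

Finally, $\bar\zeta\le\rho$ and $t/\gamma=t+\|\bar c_k\|_1/\hat\sigma\le1+2\|\bar c_k\|_1/\sigma$. $\square$

# 5 The convergence results

Let $\{x_k\}$ be generated by Algorithm 4.1, and suppose that $x_k\to x_*$ for $k\in\mathcal K$. Fix any $r_0>0$. Measure the errors near $x_*$ by

$$\epsilon_k=\sup_{y\in\mathcal B,\ \|y-x_*\|\le r_0}\max\big\{|f^k(y)-f(y)|,\ \|c^k(y)-c(y)\|_1\big\},\qquad\epsilon=\limsup_{k\in\mathcal K}\epsilon_k.$$

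When $f$ and $c$ are differentiable at $x_*$, let $e(d)$ be the supremum of

$$\max\big\{|f(y)-f(x_*)-\nabla f(x_*)^T(y-x_*)|,\ \|c(y)-c(x_*)-J(x_*)(y-x_*)\|_1\big\}$$

over $y\in\mathcal B$ with $\|y-x_*\|\le d$. Differentiability is meant in the sense of Fréchet, so $e(d)/d\to0$ as $d\to0$. Put $R_*=R(x_*)+1$.

**Theorem 5.1** *Assume A1–A3. Suppose that $f$ and $c$ are differentiable at $x_*$ and that $\sigma_*=\sigma(x_*,J(x_*))>0$.*

*(i) If $\epsilon=0$, then $x_*$ is a KKT point of (1).*

*(ii) More generally, let $t\in\mathcal T$ satisfy $R_*t\le r_0$ and*
$$E(t):=\frac{e(R_*t)+\epsilon}{t}<\frac{\sigma_*}{20\Lambda}.$$
*Then*
$$\|c(x_*)\|_1\le\epsilon\qquad\text{and}\qquad\chi(x_*)\le40\Lambda\left(1+\frac{2\|\nabla f(x_*)\|}{\sigma_*}\right)E(t).$$

**Proof.** We first prove (ii). Let $g=\nabla f(x_*)$ and $J=J(x_*)$, and take all limits along $\mathcal K$.

For large $k$ we have $\delta_k\le t$. Also, the ball of radius $R(x_k)t$ about $x_k$ lies in the ball of radius $R_*t$ about $x_*$. Subtracting the expansions at $y$ and at $x_k$ shows that $(g,J)$ is a $\zeta_k$-fit at $(x_k,t)$, where

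$$\zeta_k=2\big(e(R_*t)+\epsilon_k\big)/t.$$

Thus $\limsup\bar\zeta_k=10\Lambda E(t)<\sigma_*/2$. Lemma 2.1(b) gives $\liminf\sigma(x_k,J)\ge\sigma_*$. Proposition 4.1 therefore applies for large $k$, with numbers $\rho_k$ that satisfy

$$\limsup\rho_k\le10\Lambda E(t)\,(1+2\|g\|/\sigma_*).$$

The bound on $\chi(x_*)$ follows from (13) and Lemma 2.1(c).

We turn to feasibility. Since $c$ is continuous at $x_*$ and $\epsilon$ is finite, $c^k(x_k)$ is bounded. So is $\bar c_k$, by Lemma 2.2. Then (14) shows that $\Psi_k(c^k(x_k))$ is bounded.

Consider a block $j$. If it passes for all large $k$, then $\|c^k(x_k)_{[\mathcal Q_j]}\|\le\eta_k\to0$. Otherwise Lemma 2.2 gives

$$\|c^k(x_k)_{[\mathcal Q_j]}\|\le\big(2\mu_{k,j}\Psi_k(c^k(x_k))\big)^{1/2}+\mu_{k,j}\|\lambda_{k,[\mathcal Q_j]}\|\to0.$$

Hence $c^k(x_k)\to0$, and $\|c(x_*)\|_1=\lim\|c(x_k)\|_1\le\epsilon$.

If $\epsilon=0$, then $E(t)\to0$ as $t\to0$ in $\mathcal T$. Part (ii) gives $c(x_*)=0$ and $\chi(x_*)=0$, and (i) follows from Lemma 2.1(a). $\square$

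The bound in (ii) holds at all admissible scales at once. We may therefore choose the best scale in the analysis, although the algorithm never learns which one it is.

**Corollary 5.2** *Assume A1–A3. Let $\Omega\subseteq\mathcal B$ be a compact set of regular points, and let $f$ and $c$ have Lipschitz first derivatives on a neighborhood of $\Omega$. There are positive constants $\bar\epsilon$ and $C$, depending only on problem (1), $\Omega$, $r_0$, $t_0$, and the points $v_i$, such that every limit point $x_*\in\Omega$ with $\epsilon\le\bar\epsilon$ satisfies*

$$\|c(x_*)\|_1\le\epsilon,\qquad\chi(x_*)\le C\sqrt\epsilon.$$

**Proof.** By Lemma 2.1(b), $\sigma(x,J(x))$ is lower semicontinuous, so it has a positive minimum on $\Omega$. Both $R_*$ and $\|\nabla f(x_*)\|$ are bounded on $\Omega$. There is a constant $L$ such that $e(d)\le Ld^2$ for small $d$, uniformly in $x_*\in\Omega$.

The case $\epsilon=0$ is Theorem 5.1(i). For small $\epsilon>0$, choose $t\in\mathcal T$ with $\sqrt\epsilon\le t<2\sqrt\epsilon$. Then $E(t)\le(2LR_*^2+1)\sqrt\epsilon$, and Theorem 5.1(ii) applies once $\bar\epsilon$ is small enough. $\square$

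We next extend the estimates of Theorem 2.3. Write $\xi_k=\delta_k+\sqrt{\epsilon_k}$ and $\underline\mu_k=\min_j\mu_{k,j}$.

**Theorem 5.3** *Assume A1–A3. Let $f$ and $c$ have Lipschitz first derivatives near $x_*$, and let the rank condition hold at $x_*$. There are positive constants $\bar\xi,\kappa_1,\kappa_2,\kappa_3$ such that, for all sufficiently large $k\in\mathcal K$ with $\xi_k\le\bar\xi$,*

$$\chi(x_k)\le\kappa_1\xi_k,\qquad\|\lambda(x_k)-\lambda_*\|\le\kappa_3\|x_k-x_*\|,$$

$$\|\bar\lambda_k-\lambda_*\|\le\kappa_2\,\xi_k\,\underline\mu_k^{-1/2}+\kappa_3\|x_k-x_*\|, \tag{15}$$

*and, for every $j$,*

$$\|c(x_k)_{[\mathcal Q_j]}\|\le\epsilon_k+\mu_{k,j}\big(\|\bar\lambda_k-\lambda_*\|+\|(\lambda_k-\lambda_*)_{[\mathcal Q_j]}\|\big).$$

**Proof.** Below, $C$ denotes constants independent of $k$. Take $\bar\xi\le t_0$, and choose $t\in\mathcal T$ with $\xi_k\le t<2\xi_k$. Let $g=\nabla f(x_k)$ and $J=J(x_k)$.

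For small $\bar\xi$ and large $k\in\mathcal K$, the pair $(g,J)$ is a $\zeta$-fit at $(x_k,t)$ with $\zeta=Ct+2\epsilon_k/t\le C\xi_k$. By Lemma 2.1(b), $\sigma(x_k,J)$ is bounded away from zero. After reducing $\bar\xi$, we may apply Proposition 4.1 with $\rho\le C\xi_k$. The first estimate is then (13). The second holds because $\lambda(x)$ is Lipschitz near $x_*$.

Since $\nabla\Psi_k(c^k(x_k))=\bar\lambda_k$, inequality (12) implies

$$-(\hat g+\hat J^T\bar\lambda_k)^Ts\le\rho+\frac{t\|\hat Js\|^2}{2\underline\mu_k}\qquad(s\in S(x_k)). \tag{16}$$

The linear constraints that are not binding at $x_*$ have slack bounded away from zero near $x_*$. Hence there is $\gamma_0\in(0,1]$ such that $Z_*\nu\in S(x_k)$ whenever $\|\nu\|\le\gamma_0$ and $k\in\mathcal K$ is large. Use $s=Z_*\nu$ in (16) for all $\nu$ of norm $\gamma_0\underline\mu_k^{1/2}$. By (9), $\hat JZ_*$ is bounded, so the right side of (16) is at most $C\xi_k$. Thus

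$$\|Z_*^T(\hat g+\hat J^T\bar\lambda_k)\|\le C\xi_k\underline\mu_k^{-1/2}.$$

By (9), replacing $(\hat g,\hat J)$ with $(g,J)$ changes the left side by at most $C\xi_k(1+\|\bar\lambda_k\|)$. Now

$$\bar\lambda_k-\lambda(x_k)=\big((JZ_*)^+\big)^TZ_*^T(g+J^T\bar\lambda_k).$$

Both $(JZ_*)^+$ and $\lambda(x_k)$ are bounded, and $\underline\mu_k<1$. Therefore

$$\|\bar\lambda_k-\lambda(x_k)\|\le C\xi_k\underline\mu_k^{-1/2}+C\xi_k\|\bar\lambda_k-\lambda(x_k)\|.$$

For small $\bar\xi$ the last term can be absorbed on the left, and (15) follows. The final estimate follows from (6) and the definition of $\epsilon_k$. $\square$

With exact data and the tolerances (5), we have $\xi_k\le\theta_{\rm tol}\,\omega_k\underline\mu_k/\beta_{\max}$. Theorems 5.1 and 5.3 then give all the conclusions of Theorem 2.3 for Algorithm 4.1, with $\omega_k$ replaced by the smaller quantity $\omega_k\underline\mu_k^{1/2}$.

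# 6 The cost of the additional directions

Forming $\mathcal H$ involves $O(\log(1/\delta_k))$ scales. Each scale needs at most $n+1$ evaluations for the model, together with those spent on the correction.

The correction is a problem in $m$ variables, whatever the value of $n$. When $m=1$, either (a) holds at an endpoint of $[-1,1]$, or bisection applies to $w-F(w)$. For larger $m$, simplicial fixed point methods [23] are natural candidates. Approximating Brouwer fixed points from function values has exponential worst-case cost [13], and we make no claim of efficiency for rough data. For smooth data and small scales, simple iteration is enough.

**Proposition 6.1** *Let $c^k=c$ for all $k$, and let $c$ be continuously differentiable near a regular point $x_*$. There is $\bar t>0$ such that, for $x\in\mathcal B$ with $\|x-x_*\|\le\bar t$ and $\delta_k\le t\le\bar t$, the iteration $w\leftarrow F(w)$ started at $0$ completes Step 3 of Algorithm 3.1 in*

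$$O\Big(\log\big((1+\|\lambda_k\|+1/\underline\mu_k)/\delta_k\big)\Big)$$

*evaluations.*

**Proof.** Let $J=J(x_*)$ and $\theta>0$. For small $\bar t$,

$$\|c(y)-c(y')-J(y-y')\|_1\le\theta\|y-y'\|$$

for all $y,y'$ within distance $R(x)t$ of $x$. The second inequality in (8) therefore holds with $\zeta=\theta R(x)$. The statements about $\hat J$, $\hat\sigma$, and $F$ in the proof of Proposition 3.2 use only that inequality. For small $\theta$ and $\bar t$, they give $\hat\sigma\ge\sigma(x_*,J)/4$ and $F(W)\subseteq W$.

By (2), (9), and (11), the Lipschitz constant of $F$ in the 1-norm is at most $\theta(1+2\Lambda R(x))/\hat\sigma$. This is at most $1/2$ for small $\theta$. After $N$ iterations we have $\|F(w)-w\|_1\le2^{-N}$, and hence $\|c(y(w))-z\|_1\le t\hat\sigma2^{-N}$. On bounded sets, $\Psi_k$ has Lipschitz constant $O(\|\lambda_k\|+1/\underline\mu_k)$. Thus (b) holds after the stated number of iterations. $\square$

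# 7 Limits to further improvement

## 7.1 The core directions alone do not suffice

Let $x=(u,v)$, $\mathcal B=\mathbb R^2$, $f=u+v+u^2+v^2$, and $c=u-v$. The origin satisfies the rank condition but is not a KKT point. Run Algorithm 2.1 with $\lambda_0=0$, $\mathcal G=\{\pm e_1,\pm e_2\}$, and $\mathcal H=\emptyset$. Start at the origin, and start each later subproblem at the previous solution. Let

$$f^k=f,\qquad c^k=u-v+2\eta_k\psi_k(u-v),$$

where $\psi_k:\mathbb R\to[-1,1]$ is continuous, equals $1$ on $[0,\infty)$, and equals $-1$ on $(-\infty,-\delta_k/2]$.

Suppose that subproblem $k$ starts at the origin with $\lambda_k=0$ and $\eta_k=\mu_k^{\alpha_\eta}$, as it does for $k=0$. Every step tried has length $\Delta>\delta_k/2$. At each trial point, $|c^k|=\Delta+2\eta_k$ and $f\ge-\Delta$. So $\Phi_k$ increases by at least $\Delta(2\eta_k/\mu_k-1)>0$, and $x_k=0$.

The constraint then fails its test, since $|c^k(0)|=2\eta_k$, and the supposition holds for $k+1$. The errors tend to zero, yet the iterates never move, however large the initial step lengths are.

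## 7.2 Obstructions that apply to every method

Consider any deterministic method that produces $x_k$ from values of the data of stages $0,\dots,k$. Call it *consistent* if it has the following property: whenever the data eventually equal a fixed $C^\infty$ pair, every limit point that satisfies the rank condition for that pair is a KKT point for that pair.

We consider consistent methods whose iterates are bounded on the examples below. In the first three examples there are no linear constraints.

**The orders in Corollary 5.2 are sharp.** Let $f=u^2/2$ and $c=v$. For all $k$, let

$$f^k=\tfrac12u^2-\tfrac\epsilon2\sin(u/\sqrt\epsilon),\qquad c^k=v-\epsilon.$$

These data satisfy the rank condition everywhere. Their only KKT point is $x_*=(\gamma\sqrt\epsilon,\epsilon)$, where $2\gamma=\cos\gamma$, so that $\gamma>0.4$. A consistent method must converge to it. For the true problem, $|c(x_*)|=\epsilon$ and $\chi(x_*)>0.4\sqrt\epsilon$.

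**Regularity cannot be replaced by a constant rank or error bound condition.** Let $f=u^2+v^2$ and $c=(v,v)$. These constraints are linear, so they satisfy the qualifications used in [9, 14]. The perturbed constraints $(v,\ v+(u-1)/i)$ satisfy the rank condition everywhere and vanish only at $(1,0)$.

For $i=1,2,\dots$ in turn, supply the $i$th perturbation until a new iterate is within $1/i$ of $(1,0)$. Each wait ends, since otherwise the data would be eventually constant and consistency would fail. The errors tend to zero uniformly on bounded sets. Yet $(1,0)$ is a limit point, and it is not a KKT point of the true problem.

**Theorem 5.1(i) cannot include convergence of the multipliers.** Suppose that the method also produces multiplier estimates that converge correctly on eventually constant smooth data satisfying the rank condition. In one variable, let $f=v+v^2$ and $c=v$, so that the multiplier is $-1$.

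The constraint $v+\sin(iv)/(2i)$ has positive derivative, vanishes only at $0$, and gives the multiplier $-2/3$. Supply it until a new iterate and its estimate are within $1/i$ of $0$ and $-2/3$, and then increase $i$. The errors tend to zero, while a subsequence of the estimates tends to the wrong value.

**Computing fixed points is unavoidable.** Let $u,v\in\mathbb R^m$, $\mathcal B=\{(u,v)\mid\|u\|_\infty\le1\}$, $f=\|u\|^2/2$, and $c=v$. Here $\chi\ge1$ wherever $\|u\|_\infty=1$. Suppose that, for some $\epsilon>0$, the method guarantees $\chi<1$ at its limit points whenever the errors are at most $2\epsilon$. Given any smooth $G:\mathbb R^m\to W$ and any $\gamma\in(0,1/m]$, supply

$$f^k=f,\qquad c^k=v-\epsilon\,G(v/\epsilon)+\epsilon\gamma u.$$

Every limit point has $\|u_*\|_\infty<1$, so it satisfies the rank condition for these data. By consistency it is feasible for them. Hence $w=v_*/\epsilon$ satisfies $\|w-G(w)\|_1\le m\gamma$. The method thus approximates a fixed point of an arbitrary smooth map into $W$, to any prescribed residual.

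# 8 Application to discontinuous data and to inequality constraints

Rounding, adaptive meshes, and averages of indicator functions produce computed values that violate A2. Continuity can be restored at a cost of at most $n+1$ evaluations per point.

At stage $k$, take a locally finite triangulation of $\mathbb R^n$ whose simplices have diameter at most $d_k$, where $d_k\to0$. Assign to each vertex the values computed at its projection onto $\mathcal B$, storing them on first use. Let $f^k$ and $c^k$ be the piecewise linear interpolants.

These functions are continuous. Their values at $x\in\mathcal B$ are convex combinations of values computed at points of $\mathcal B$ within distance $d_k$ of $x$. If $f$ and $c$ are continuous near $x_*$, interpolation therefore adds only $o(1)$ to the errors on a smaller neighborhood. So Theorem 5.1 and Corollary 5.2 apply to arbitrary errors of the stated size. In particular, Theorem 5.1(i) covers sample averages whenever a uniform strong law holds, with no condition linking the sample size to $\delta_k$ or $\mu_k$.

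An inequality $c_i(x)\ge0$ can be written as an equality with a nonnegative slack variable, whose bound joins the linear constraints. Suppose that there are no other linear constraints. At a feasible point, regularity is then the Mangasarian–Fromovitz condition for the original problem, whereas the rank condition requires linear independence of the active gradients.

# 9 Conclusion

We have specified the optional directions in the GSS augmented Lagrangian algorithm of [15] so that its KKT conclusion needs only differentiability and regularity at the limit point. The conclusion survives evaluation errors that vanish at an arbitrary, unknown rate. It holds for every partition of the constraints and every sequence of subproblem tolerances that tends to zero. For Lipschitz derivatives and small persistent errors, regular limit points have the best order of accuracy available to a consistent method.

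These guarantees have a cost. The new directions use secant slopes as well as comparisons of values, and they require approximate fixed points. Section 7 shows that some such computation is inherent in the guarantees. We have not examined how the search performs in practice.

# A Proofs of the lemmas in Section 2

**Proof of Lemma 2.1.** (a) The set $S(x)$ generates the cone $\{s\mid A_xs\ge0\}$. Thus $\chi=0$ if and only if $g^Ts\ge0$ whenever $A_xs\ge0$ and $Js=0$. Farkas' lemma gives the claim.

(b) The set $J\,S(x)$ is compact and convex and contains $0$. It contains $\sigma W$ exactly when its support function dominates $\sigma\|\cdot\|_\infty$. This proves (3).

Next let $d=\|x'-x\|$. For $s\in S(x)$, put

$$s'=\frac{x+s-x'}{1+d}. \tag{17}$$

Then $\|s'\|\le1$, and $x'+s'$ is a convex combination of $x'$ and $x+s$. Hence $s'\in S(x')$. Also $\|s'-s\|\le2d$. For $\|\nu\|_\infty=1$ it follows that

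$$\nu^TJ's'\ge\nu^TJs-\|J'-J\|-2d\|J\|.$$

Now apply (3).

(c) Let $s$ attain $\chi(x,g,J)$. Formula (17) provides $s_k\in S(x_k)$ with $s_k\to s$. By (b), $\sigma_k=\sigma(x_k,J)$ is eventually bounded away from zero, so $w_k=-Js_k/\sigma_k\to0$. Let $h_k$ be a right inverse for $(x_k,J)$. By (2), for large $k$ the vectors

$$\frac{s_k+h_k(w_k)}{1+\|w_k\|_1}$$

lie in $S(x_k)$ and in the null space of $J$. They converge to $s$, which proves the claim. $\square$

**Proof of Lemma 2.2.** The sequence $\alpha_k$ is nonincreasing. On a maximal run of iterations with $\alpha_k=\alpha$, the tolerance $\eta_k$ starts at $\alpha^{\alpha_\eta}$ and is multiplied at each step by $\alpha^{\beta_\eta}\le\alpha_0^{\beta_\eta}<1$.

Each value of $\alpha_k$ is a value of one of the $q$ penalty parameters. The successive distinct values of any one parameter are at most $1,\tau,\tau^2,\dots$. Therefore

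$$\sum_k\eta_k\le\frac{q}{(1-\tau^{\alpha_\eta})(1-\alpha_0^{\beta_\eta})}<\infty.$$

The same argument with both exponents equal to one gives $\sum_k\omega_k<\infty$.

Fix $j$, and let $a_k=\mu_{k,j}\|\lambda_{k,[\mathcal Q_j]}\|$. If the block passes, (6) gives $a_{k+1}\le a_k+\eta_k$. If it fails, $a_{k+1}\le\tau a_k$. Hence, for $k>l$,

$$a_k\le\tau^{N(l,k)}a_l+\sum_{i\ge l}\eta_i,$$

where $N(l,k)$ counts the failures among iterations $l,\dots,k-1$. This shows that $a_k$ is bounded. If there are infinitely many failures, then $\mu_{k,j}\to0$. Letting first $k$ and then $l$ tend to infinity gives $a_k\to0$. $\square$
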